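# A SHORT CONVERGENCE PROOF FOR THE SUBGRADIENT-COORDINATE METHOD IN OPTIMAL CONTROL

Claude

*Autonomous unpublished manuscript*

Nurminski's method for discrete-time optimal control is studied for continuously differentiable data, an exact penalty, and positive steps that tend to zero and have infinite sum. One descent inequality shows that every limit point of a bounded run has the same cost as some stationary limit point. Hence all limit points are optimal if stationary controls are optimal. This condition is used in the original proof but is missing from the original statement. It is shown to be necessary if all bounded runs are to have optimal limit points.

## 1. INTRODUCTION

Let a system with a given initial state $x(0)$ evolve by the law

$$x(t+1)=g(x(t),u(t)),\qquad t=0,1,\dots,T-1, \tag{1}$$

with states $x(t)\in E^n$ and unconstrained controls $u(t)\in E^m$. We write $|\cdot|$ for the maximum norm in $E^n$, and $\|\cdot\|$ and $(\cdot,\cdot)$ for the euclidean norm and scalar product. A control $u=(u(0),\dots,u(T-1))$ determines a trajectory $x_u=(x_u(1),\dots,x_u(T))$. The control is *optimal* if it minimizes the cost

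$$J(u)=f(x_u(T)), \tag{2}$$

and *stationary* if $J'(u)=0$.

Nurminski [1] treats this problem by means of the penalty function

$$\Phi_\lambda(x,u)=f(x(T))+\lambda\max_{0\le t<T}|x(t+1)-g(x(t),u(t))|. \tag{3}$$

His method moves the control against the shortest subgradient of $\Phi_\lambda$ and then recomputes the trajectory. We keep his standing assumptions:

**(A)** $f$ and $g$ are continuously differentiable.

**(B)** The penalty is exact: $\lambda>0$, and $J(u)\le\Phi_\lambda(x,u)$ for all $x,u$.

The main result of [1], its Theorem 2, asserts that all limit points of a bounded run are optimal when the steps tend to zero and have infinite sum. As printed this is false, because the method never leaves a stationary control, even a maximizer of $J$. The proof in [1] begins by assuming that zero is not a subgradient at a nonoptimal control. This is equivalent to the following condition, now known as invexity [2]:

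**(C)** Every stationary control is optimal.

It holds, for example, if $J$ is convex. We prove the theorem under (A), (B), (C), and show that its assertion fails for every problem satisfying (A), (B) but not (C). The theorem is thus obtained for all problems in which it is true.

The proof in [1] uses weak convexity, continuity of the subgradient sets and of their shortest elements, and a uniform inequality for subgradients at neighboring points. It then estimates the excursions of the iterates and appeals to the general convergence conditions of [3] (see also [4]). A more recent approach to vanishing-step methods compares interpolated iterates with solutions of a differential inclusion [5,6]. None of these tools is needed here. We expand the smooth pieces of (3) at the current iterate, where they all have the same value, and then examine only the numerical sequence of costs.

The ingredients have a history. The inequality for the shortest subgradient is classical in minimax theory [7]. The principle that costs cannot keep returning to a noncritical level underlies the non-escape argument of [5, Section 3.3] and the results of [6], which are the closest to our Theorem 2. Our contribution is to apply this principle directly, one step at a time, to the method of [1].

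Section 2 recalls a sufficient condition for (B). The whole convergence proof consists of the Lemma in Section 3 and Theorem 2 in Section 4. Section 5 is a complement on what remains true without (C).

## 2. EXACTNESS OF THE PENALTY

The following result and its proof are from [1]. They are included for completeness.

**Theorem 1.** Suppose that

$$|g(y,v)-g(y',v)|\le L|y-y'|,\qquad |f(y)-f(y')|\le M|y-y'|$$

for $y,y'\in Z\subset E^n$ and $v\in V\subset E^m$. Let $\lambda\ge M(1+L+\dots+L^{T-1})$. Then $J(u)\le\Phi_\lambda(x,u)$ whenever all $u(t)$ lie in $V$ and all $x(t),x_u(t)$ lie in $Z$.

Proof. Let $\gamma$ be the maximum in (3), and let $\Delta_t=|x(t)-x_u(t)|$. Then $\Delta_0=0$ and $\Delta_{t+1}\le L\Delta_t+\gamma$. Hence

$$J(u)-f(x(T))\le M\Delta_T\le M(1+L+\dots+L^{T-1})\gamma\le\lambda\gamma .$$

Q.E.D.

In particular, global Lipschitz conditions give (B) for large $\lambda$.

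## 3. A MIN-MAX ESTIMATE

Put $z=(x,u)$ and $z_u=(x_u,u)$. Then $\Phi_\lambda=\max_i\phi_i$, where $\phi_1,\dots,\phi_{2nT}$ are the continuously differentiable functions

$$f(x(T))\pm\lambda\big(x_j(t+1)-g_j(x(t),u(t))\big),\qquad 1\le j\le n,\quad 0\le t<T.$$

By (1),

$$\phi_i(z_u)=J(u)\qquad\text{for all } i \text{ and } u. \tag{4}$$

The subgradient set of $\Phi_\lambda$ at $z_u$, as used in [1], is

$$G(u)=\operatorname{co}\{\phi_i'(z_u):\ i=1,\dots,2nT\}.$$

Let $p(u)$ be its shortest vector, and let $d(u)$ be the control component of $p(u)$.

**Lemma.** Assume (A) and (B), and let $K$ be a compact set of controls. There are a constant $C>0$ and a function $\varepsilon(\rho)$, tending to zero as $\rho\to+0$, such that for all $u\in K$ and $\rho>0$

$$\|J'(u)\|\le C\|p(u)\|, \tag{5}$$

$$J(u-\rho d(u))\le J(u)-\rho\|p(u)\|^2+\rho\,\varepsilon(\rho). \tag{6}$$

Proof. Write $p=p(u)$, and let $D(u)$ be the Jacobian matrix of $u\mapsto z_u$. Differentiating (4) gives $J'(u)=D(u)^*\phi_i'(z_u)$ for every $i$, where $*$ denotes transposition. Taking a convex combination, we get $J'(u)=D(u)^*p$. Since $D$ is bounded on $K$, (5) follows.

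The segment from $p$ to $\phi_i'(z_u)$ lies in $G(u)$, so $p$ is its shortest vector. Therefore $(\phi_i'(z_u),p)\ge\|p\|^2$. The vectors $z_u$ and $p$ are bounded for $u\in K$, and the $\phi_i'$ are uniformly continuous on bounded sets. So the mean value theorem and (4) give

$$\phi_i(z_u-\rho p)\le J(u)-\rho\|p\|^2+\rho\,\varepsilon(\rho),$$

with one function $\varepsilon(\rho)\to0$ for all $i$ and all $u\in K$. Take the maximum over $i$. By (B), the resulting left side $\Phi_\lambda(z_u-\rho p)$ is at least $J(u-\rho d(u))$. Q.E.D.

## 4. CONVERGENCE OF THE METHOD

In this notation the method of [1] reads as follows.

STEP 0. Choose a control $u^0$ and put $k=0$.

STEP 1. Solve (1) with the control $u^k$ and find $p(u^k)$.

STEP 2. Put $u^{k+1}=u^k-\rho_k d(u^k)$, increase $k$ by one, and return to STEP 1.

**Theorem 2.** Assume (A) and (B). Let

$$\rho_k>0,\qquad \rho_k\to0,\qquad \sum\rho_k=\infty,$$

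and let $\{u^k\}$ be bounded. Then for each limit point $u'$ of $\{u^k\}$ there is a stationary limit point $u''$ with $J(u'')=J(u')$. In particular, under (C) every limit point of $\{u^k\}$ minimizes $J$.

Proof. Put $J_k=J(u^k)$ and $c=J(u')$, and suppose that no such $u''$ exists. Then there is $\delta>0$ such that, for large $k$, the inequality $|J_k-c|\le2\delta$ implies $\|J'(u^k)\|\ge\delta$. Otherwise we would have $J_k\to c$ and $J'(u^k)\to0$ along a subsequence, and any limit point of that subsequence would serve as $u''$.

Apply the Lemma to the closure of $\{u^k\}$, and put $\eta=\delta^2/(2C^2)$. For all large $k$ we obtain

$$J_{k+1}\le J_k+\delta, \tag{7}$$

$$J_{k+1}\le J_k-\eta\rho_k\qquad\text{if } |J_k-c|\le2\delta. \tag{8}$$

Start from a large $k$ with $|J_k-c|\le2\delta$. By (8) and $\sum\rho_k=\infty$, the costs decrease until they fall below $c-2\delta$. From then on they stay below $c-\delta$. Indeed, a cost below $c-2\delta$ rises by at most $\delta$ by (7), and a cost in $[c-2\delta,c-\delta)$ decreases by (8). This is impossible, since $c$ is a limit point of $\{J_k\}$.

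Under (C) the control $u''$ is optimal, and hence so is $u'$. Q.E.D.

As in [1], inequality (B) has been used only at the points $z_{u^k}-\rho_kp(u^k)$. It therefore suffices that Theorem 1 apply in a region containing them.

## 5. THE ROLE OF THE ASSUMPTIONS

We first check that (C) is the condition used in [1] and that it is necessary. Letting $\rho\to+0$ in (6) gives $(J'(u),d(u))\ge\|p(u)\|^2$. Together with (5), this shows that

$$J'(u)=0\iff p(u)=0\iff 0\in G(u).$$

So (C) says exactly that $0\notin G(u)$ for nonoptimal $u$. If (C) fails, the run starting at a nonoptimal stationary control is constant, and its limit is not optimal. For instance, take

$$n=m=T=1,\qquad g(x,u)=u,\qquad f(x)=\cos x,\qquad \lambda=2,\qquad u^0=0.$$

All the printed hypotheses of [1] hold, but the method stays at a maximum of $J$.

One might instead repair the theorem by replacing "optimal" with "stationary". This is correct under either of two common additional conditions.

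**Theorem 3.** Under the hypotheses of Theorem 2, without (C), suppose that either

(i) the set of costs of stationary controls contains no interval of positive length, or

(ii) $f'$ and $g'$ are locally Lipschitz.

Then $J(u^k)$ converges and every limit point of $\{u^k\}$ is stationary.

Proof. Since $J_{k+1}-J_k\to0$, the limit points of $\{J_k\}$ form an interval. By Theorem 2 they are costs of stationary controls, so in case (i) the interval is a single point. In case (ii), the mean value remainder in the Lemma is at most a constant times $\rho^2\|p(u)\|^2$ for $\rho\le1$. The bounded sequence $\{J_k\}$ is then eventually nonincreasing. In both cases it converges.

The rest is the excursion argument of [1]. Suppose that $J'(u')\ne0$ at a limit point $u'$. Choose a ball $B$ with center $u'$ and radius $2r$ on which $\|J'\|$ is bounded away from zero. By the Lemma and the boundedness of $d(u^k)$, there are $\eta,\eta'>0$ such that

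$$J_k-J_{k+1}\ge\eta\rho_k\ge\eta'\|u^{k+1}-u^k\|$$

for all large $k$ with $u^k\in B$. The first inequality forces the sequence to leave $B$ after every visit. By the second, each late passage from within distance $r$ of $u'$ to the outside of $B$ lowers the cost by at least $\eta'r$. There are arbitrarily late passages, which contradicts the convergence of $\{J_k\}$. Q.E.D.

With no additional condition, even the stationarity statement is false. To show this we use Whitney's theorem [8]: there are a continuously differentiable function $W$ on $E^2$ and an arc $\Gamma$, with ends $a$ and $b$, such that $W'=0$ on $\Gamma$, $W(a)=0$ and $W(b)=1$. The plan of the example is that of Ríos-Zertuche [9], who works with Lipschitz path-differentiable functions. One closes a critical curve by a descending arc and then corrects the function near the iterates. Here the function has to be continuously differentiable.

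**Theorem 4.** There are a problem and a run satisfying the hypotheses of Theorem 2, without (C), for which some limit point is not stationary.

Proof. Define $F(v,s)=W(v)(3s^2-2s^3)$ on $E^2\times E^1$. Its gradient vanishes on the path

$$P=(\Gamma\times\{0\})\cup(\{a\}\times[0,1])\cup(\Gamma\times\{1\}),$$

which joins $(b,0)$ to $(b,1)$. Also $F'(b,s)=(0,6s(1-s))$.

For $h=1/6,1/7,\dots$ in turn, make the following circuit. Go from $(b,0)$ to $(b,1)$ along $P$ in finitely many moves of length at most $h^2$. Return along $\{b\}\times[0,1]$ by the moves

$$s\mapsto\max\{0,\ s-6hs(1-s)-h^2\},$$

stopping at $s=0$. Let $y^k$ be the successive points, and let $h_k$ be the value of $h$ used in the move from $y^k$. Since $6h\le1$,

$$\|y^{k+1}-y^k+h_kF'(y^k)\|\le h_k^2 .$$

Each move has length at most $2h_k$, and each circuit has length at least one. Thus $h_k\to0$, $\sum h_k=\infty$, and $(b,1/2)$ is a limit point of the bounded sequence $\{y^k\}$.

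Put $\tau_k=\sum_{i\ge k}2^{-i}h_i$ and $w^k=(y^k,\tau_k)\in E^4$. Regard $F$ as a function on $E^4$ independent of the last coordinate $\tau$. Then

$$w^{k+1}=w^k-h_k\big(F'(w^k)+e^k\big),\qquad \|e^k\|\le h_k+2^{-k}.$$

Since $\tau_k$ decreases strictly to zero, there are disjoint closed balls in the half-space $\tau>0$ with centers $w^k$ and radii $r_k\le1$. Take a smooth function $\chi$ supported in the unit ball and equal to one near the origin, and put

$$\tilde F(w)=F(w)+\sum_k (e^k,w-w^k)\,\chi\big((w-w^k)/r_k\big).$$

The $k$-th term and its gradient are bounded by a fixed multiple of $\|e^k\|$, and the supports are disjoint. So the series and the series of gradients converge uniformly, and $\tilde F$ is continuously differentiable. Moreover, $\tilde F'(w^k)=F'(w^k)+e^k$, and $\tilde F'=F'$ where $\tau=0$.

Let $f$ be $\tilde F$ times a smooth compactly supported function equal to one near the closure of $\{w^k\}$. Then $f$ is Lipschitz and $w^{k+1}=w^k-h_kf'(w^k)$. At the limit point $(b,1/2,0)$ we have $\partial f/\partial s=3/2$.

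Finally take $n=m=4$, $T=1$, $g(x,u)=u$ and $\lambda>\max_w\sum_j|\partial f(w)/\partial w_j|$. Then $J=f$, condition (B) holds by Theorem 1, and

$$G(u)=\Big\{(f'(u)+\theta,\,-\theta):\ \sum_j|\theta_j|\le\lambda\Big\}.$$

The shortest vector corresponds to $\theta=-f'(u)/2$, so $d(u)=f'(u)/2$. With $u^0=w^0$ and $\rho_k=2h_k$, the method produces $u^k=w^k$. Q.E.D.
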